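# Convergence and divergence theorems for parallel algorithms with residual-dependent weights in inconsistent feasibility problems

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the parallel algorithm that averages $M\ge2$ firmly nonexpansive mappings of a Hilbert space with weights computed from the current residuals. No common fixed point is assumed. We classify all rules whose weights $w$ are positive $C^2$ functions of the Gram matrix $G$ of the residuals. If the one-form $w^{\mathsf T}(dG)w$ is integrable, then the combined residual tends to zero along every bounded orbit. Otherwise there are firmly nonexpansive strict contractions, in dimension at most $M+1$, for which the algorithm diverges from an open set of starting points, for every nonsummable sequence of step sizes in $(0,1]$. Among the rules of this class that use only the norms of the residuals, the integrable ones are constant for $M\ge3$, and are given by solutions of the inviscid Burgers equation for $M=2$. We also show that the maximal-residual rule can diverge for two contractions of $\mathbb R^3$. On inconsistent affine split feasibility problems, it can follow any continuous vector field on a ball with arbitrarily small error in the velocity.

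**MSC:** 47H09; 47J25; 90C25

**Keywords:** Firmly nonexpansive mapping; Inconsistent feasibility problem; Maximal-residual control; Dynamic weights; Frobenius condition

## 1 Introduction

Many questions in image recovery and signal processing ask for a point that satisfies several constraints at once. When the constraints are closed convex sets, this is the convex feasibility problem [1]. When some of them are imposed on the image under a bounded linear operator $L$, it is the split feasibility problem [2]. Petrot, Suwannaprapa and Dadashi [3] replaced the sets by operators and sought a point of

$$\bigcap_i(A_i+B_i)^{-1}(0)\ \cap\ L^{-1}\Big(\bigcap_j \operatorname{Fix}S_j\Big).\tag{1.1}$$

Here $A_i$ is inverse strongly monotone, $B_i$ is maximal monotone, and $S_j$ is nonexpansive. Their parallel algorithm computes several candidates and keeps the farthest one. They proved that it converges weakly if the set (1.1) is nonempty. Rules of this type have recently been extended to string-averaging methods [4].

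Each nonempty constraint in (1.1) is the fixed point set of a firmly nonexpansive mapping, built from a forward-backward step or a Landweber step. If such mappings have a common fixed point, then convergence holds for very general varying weights [1, 5]. The weights may therefore be adapted freely to the residuals.

Measured data, however, are often inconsistent, and the classical theory for that case concerns weights or orders that are fixed in advance. Cyclic projections approach a cycle when one set is bounded [6], and simultaneous projections approach a least-squares solution [7]. Baillon, Combettes and Cominetti [8] showed that the cycles have no variational characterization. We refer to [9] for a survey.

In this paper, we ask which adaptive weights remain reliable without consistency. Let $T_1,\dots,T_M$ be firmly nonexpansive mappings of a real Hilbert space $H$, where $M\ge2$. Put

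$$F_i=I-T_i,\qquad G(x)=\big(\langle F_ix,F_jx\rangle\big)_{i,j=1}^M .$$

The matrix $G(x)$ contains all the information about the residuals that is invariant under linear isometries. A *control* $W$ assigns a nonempty set of probability vectors to each such matrix. We consider the algorithm

$$\begin{cases}\text{choose } p_n\in W(G(x_n)),\\ v_n=\sum_{i=1}^Mp_{n,i}F_ix_n,\\ x_{n+1}=x_n-\lambda_nv_n,\end{cases}\qquad \lambda_n\in(0,1],\quad \sum_n\lambda_n=\infty.\tag{1.2}$$

The step sizes may be constant, vanishing or adaptive. We call $v_n$ the *combined residual*.

Our main result, Theorem 4.6, treats all single-valued controls that are positive and of class $C^2$. Such a rule gives $v_n\to0$ for all firmly nonexpansive contractions if and only if it satisfies the integrability condition (2.1). When the condition fails, no choice of step sizes in (1.2) repairs the algorithm. Corollary 4.7 solves (2.1) for rules based on the norms of the residuals. Section 5 treats the discontinuous rule of [3].

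Several tools are classical. Lemma 3.1 is a global form of the Frobenius theorem, and the link between integrating factors and inaccessibility goes back to Carathéodory [10]. Lemma 4.1 uses first-order averaging. Weights obtained by minimizing a function of the combined direction are familiar for gradients in multiobjective optimization [11, 12]. Theorem 5.2 is in the spirit of Smale's embedding theorem for competitive systems [13]. To our knowledge, the classification and the divergence theorems are new.

Section 2 contains definitions and an invariance lemma. Section 3 proves convergence results for integrable weights, and Sect. 4 proves the converse. Section 5 gives applications to zeros of monotone operators and to split feasibility.

## 2 Preliminaries

A mapping $T$ is firmly nonexpansive if and only if $F=I-T$ satisfies

$$\langle Fx-Fy,x-y\rangle\ge\|Fx-Fy\|^2,\qquad x,y\in H .$$

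A *contraction* is a mapping with Lipschitz constant less than one.

Let $\Sigma\subset\mathbb R^M$ be the simplex of probability vectors, and let $\mathcal G$ be the cone of positive semidefinite $M\times M$ matrices. We write $\mathbf 1=(1,\dots,1)^{\mathsf T}$. For $p\in\Sigma$, put $F_p=\sum_ip_iF_i$. Then

$$\langle G(x)p,p\rangle=\|F_px\|^2 .$$

Let $\mathcal S_p$ be the space of symmetric matrices $Z$ with $\langle Zp,p\rangle=0$. The matrix $J$ is the rotation $J(\xi_1,\xi_2)=(-\xi_2,\xi_1)$. We fix a smooth nondecreasing function $\chi$ that equals $0$ on $(-\infty,-1]$ and $1$ on $[1,\infty)$.

**Definition 2.1** A *weight rule* is a map $w:\mathcal G\to\Sigma$ that has positive coordinates and extends to a $C^2$ map on a neighborhood of $\mathcal G$. It is *integrable* if, for every $G\in\mathcal G$ and $p=w(G)$,

$$\langle Dw_G(Z),Z'p\rangle=\langle Dw_G(Z'),Zp\rangle,\qquad Z,Z'\in\mathcal S_p.\tag{2.1}$$

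This is the Frobenius condition for the one-form $w^{\mathsf T}(dG)w$.

**Definition 2.2** A control is *unstable in $\mathbb R^d$* if there are firmly nonexpansive contractions $T_1,\dots,T_M$ of $\mathbb R^d$ and a nonempty open set $O$ with the following property. Every sequence (1.2) with $x_1\in O$ fails to converge and satisfies $\inf_n\|v_n\|>0$.

**Lemma 2.3** (Demiclosedness [14]) *If $T:H\to H$ is nonexpansive, $x_n\rightharpoonup x$ and $x_n-Tx_n\to0$, then $Tx=x$.*

For $y\in\mathbb R^d$, let $\xi$ denote its first two coordinates. We use a dot to denote a velocity. Let $U$ be a compact set with nonempty interior, defined in an open set by finitely many $C^1$ inequalities $N_j\le0$. Let $\mathcal V\subset U\times\mathbb R^d$ be compact. We call $U$ a *rotating trap* for $\mathcal V$ if every $(y,\dot y)\in\mathcal V$ satisfies

$$\langle J\xi,\dot\xi\rangle>0,\qquad \langle\nabla N_j(y),\dot y\rangle<0\ \text{ whenever }N_j(y)=0 .$$

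**Lemma 2.4** *Let $U$ be a rotating trap for $\mathcal V$. There is $\gamma_0>0$ such that $y+\gamma\dot y\in U$ for all $(y,\dot y)\in\mathcal V$ and $\gamma\in[0,\gamma_0]$. Moreover, if $y_{n+1}=y_n+\gamma_n\dot y_n$ with $(y_n,\dot y_n)\in\mathcal V$, $\gamma_n\ge0$ and $\sum\gamma_n=\infty$, then $\{y_n\}$ does not converge and $\inf_n\|\dot y_n\|>0$.*

*Proof* Suppose that the first assertion fails. Then for some $j$ there are $(y_k,\dot y_k)\to(y,\dot y)$ in $\mathcal V$ and $\gamma_k\to0$ with $N_j(y_k)\le0<N_j(y_k+\gamma_k\dot y_k)$. Hence $N_j(y)=0$. The mean value theorem gives $\langle\nabla N_j(y),\dot y\rangle\ge0$, a contradiction.

By compactness, $\langle J\xi,\dot\xi\rangle\ge c>0$ on $\mathcal V$, which bounds $\|\dot y\|$ from below. If $\xi_n\to\xi$, then $\langle J\xi,\xi_{n+1}-\xi_n\rangle\ge c\gamma_n/2$ for large $n$. This contradicts $\sum\gamma_n=\infty$. $\square$

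**Lemma 2.5** *Let $E_1,\dots,E_M:\mathbb R^d\to\mathbb R^d$ be strongly monotone and Lipschitz. Suppose that $U$ is a rotating trap for the set of pairs $(y,-\sum_ip_iE_iy)$, where $y\in U$ and $p\in W\big((\langle E_iy,E_jy\rangle)_{i,j}\big)$. Then $W$ is unstable in $\mathbb R^d$.*

*Proof* Let $\mu$ and $\ell$ be common monotonicity and Lipschitz constants. Put $F_ix=E_i(x/K)$, where $K\ge\max\{\ell^2/\mu,1/\gamma_0\}$. Then

$$\langle F_ix-F_iy,x-y\rangle\ge\frac\mu K\|x-y\|^2\ge\|F_ix-F_iy\|^2 .$$

Thus $T_i=I-F_i$ is firmly nonexpansive and $\|T_ix-T_iy\|^2\le(1-\mu/K)\|x-y\|^2$. Apply Lemma 2.4 to $y_n=x_n/K$ and $\gamma_n=\lambda_n/K$. $\square$

## 3 Parallel algorithm with integrable weights

Throughout this section, $w$ is a weight rule. We first construct a Lyapunov function.

**Lemma 3.1** *The rule $w$ is integrable if and only if there are a $C^2$ function $V$ and a positive continuous function $\mu$ on $\mathcal G$ such that*

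$$\nabla V(G)=\mu(G)\,w(G)w(G)^{\mathsf T}.\tag{3.1}$$

*Proof* If (3.1) holds, then $\mu=\langle\nabla V\mathbf 1,\mathbf 1\rangle$ is of class $C^1$. For $Z,Z'\in\mathcal S_p$, we have $D^2V(Z,Z')=2\mu\langle Dw(Z),Z'p\rangle$. Symmetry of the Hessian gives (2.1).

Conversely, assume (2.1). For $G\in\mathcal G$, solve on $[0,1]$ the equation

$$\tau'(s)=\frac{\langle Gp,p\rangle}{\|p\|^2},\qquad p=w(\Gamma(s)),\qquad\Gamma(s)=(1-s)G+\tau(s)I,\qquad\tau(0)=0 .$$

Since $0\le\tau'\le\|G\|$, the solution exists and $\Gamma(s)\in\mathcal G$. It depends in a $C^2$ way on $G$. Define $V(G)=\tau(1)$.

Let $X=\Gamma'(s)$, let $Y(s)$ be the derivative of $\Gamma(s)$ with respect to $G$ in a direction $Z$, and put $y=\langle Yp,p\rangle$. We have $\langle Xp,p\rangle=0$ identically in $s$ and $G$. Differentiating this identity in the direction $Z$, we obtain

$$y'=2\Omega(X,Y),\qquad \Omega(X,Y):=\langle Dw(X),Yp\rangle-\langle Dw(Y),Xp\rangle .$$

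Both $X$ and $Y-y\|p\|^{-2}I$ belong to $\mathcal S_p$. Hence (2.1) gives $y'=2\|p\|^{-2}\Omega(X,I)\,y$. Therefore $y(1)$ is a positive multiple of $y(0)$, with a factor that is continuous in $G$ and independent of $Z$. Finally,

$$y(0)=\langle Zw(G),w(G)\rangle,\qquad y(1)=DV_G(Z)\,\|w(V(G)I)\|^2 .$$

This proves (3.1). $\square$

The next lemma shows that integrability forces a concavity property. It allows us to use step sizes that are not small.

**Lemma 3.2** *Let $w$ be integrable, and let $\mathcal K\subset\mathcal G$ be compact and convex. There are $0<c\le c'$ such that, for all $G,G'\in\mathcal K$,*

$$V(G')-V(G)\le\max\{ct,c't\},\qquad t=\langle(G'-G)w(G),w(G)\rangle .$$

*Proof* Write $p=w(G)$. If $Zp=0$, then (2.1) shows that $Dw_G(Z)$ is orthogonal to $p^\perp$. It is also orthogonal to $\mathbf 1$. Thus

$$Zp=0\ \Longrightarrow\ Dw_G(Z)=0.\tag{3.2}$$

It follows that $\|Dw_G(Z)\|\le C\|Zw(G)\|$ on compact sets. If $Y\in\mathcal G$ and $Yp=0$, then the derivative of $s\mapsto w(G+sY)$ is bounded by $C\|Y\|\,\|w(G+sY)-p\|$ on $[0,1]$. Gronwall's inequality gives

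$$w(G+Y)=w(G).\tag{3.3}$$

We claim that

$$\langle Dw_G(Z),Zp\rangle\le0,\qquad Z\in\mathcal S_p.\tag{3.4}$$

By continuity, we may assume that $G$ is positive definite. Put $q=Dw_G(Z)$ and $y=Zp$, and suppose that $\langle q,y\rangle>0$. Let $y_s$ be the projection of $y$ onto $w(G+sZ)^\perp$, so that $y_0=y$. Put $Y_s=y_sy_s^{\mathsf T}/\langle q,y\rangle$, and let $\dot Y$ be its derivative at $s=0$.

Differentiating $Y_sw(G+sZ)=0$ gives $\dot Yp=-Y_0q=-y$. Hence $(Z+\dot Y)p=0$. By (3.3), $w(G+sZ+Y_s)=w(G+sZ)$. Differentiating this identity and using (3.2) at $G+Y_0$, we get

$$q=Dw_{G+Y_0}(Z+\dot Y)=0 .$$

This contradiction proves (3.4).

Any symmetric $Z$ differs from an element of $\mathcal S_p$ by $\langle Zp,p\rangle\|p\|^{-2}I$. Thus (3.4) gives $\langle Dw_G(Z),Zp\rangle\le C\|Z\|\,|\langle Zp,p\rangle|$ on $\mathcal K$.

Now let $Z=G'-G$ and $g(s)=\langle Zw(G+sZ),w(G+sZ)\rangle$. Then $g(0)=t$ and $g'\le C'|g|$. Hence $g(s)\le\max\{e^{-C'}t,e^{C'}t\}$ on $[0,1]$. The result follows from $V(G')-V(G)=\int_0^1\mu(G+sZ)g(s)\,ds$. $\square$

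**Theorem 3.3** *Let $w$ be an integrable weight rule, let $T_1,\dots,T_M$ be firmly nonexpansive, and let $\{x_n\}$ be generated by (1.2) with $p_n=w(G(x_n))$.*

(a) *If $\{x_n\}$ is bounded, then $v_n\to0$. Every weak cluster point is a zero of $F_p$ for some $p\in\Sigma$ with positive coordinates.*

(b) *If the $T_i$ are contractions, then $\{x_n\}$ is relatively compact. Every cluster point $z$ satisfies $\sum_iw_i(G(z))F_iz=0$.*

(c) *If the $T_i$ are contractions and $M=2$, then $\{x_n\}$ converges strongly.*

*Proof* (a) The matrices $G_n=G(x_n)$ are bounded, so the weights are bounded away from zero. Put

$$d_n=\langle F_{p_n}x_{n+1}-F_{p_n}x_n,\,x_{n+1}-x_n\rangle .$$

Firm nonexpansiveness and convexity of the squared norm give

$$d_n\ge\sum_ip_{n,i}\|F_ix_{n+1}-F_ix_n\|^2\ge\|F_{p_n}x_{n+1}-F_{p_n}x_n\|^2 .$$

Since $x_{n+1}-x_n=-\lambda_nv_n$, we obtain

$$\langle(G_{n+1}-G_n)p_n,p_n\rangle=\|F_{p_n}x_{n+1}\|^2-\|v_n\|^2\le-\frac{2d_n}{\lambda_n}+d_n\le-\frac{d_n}{\lambda_n}.$$

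By Lemma 3.2,

$$V(G_{n+1})\le V(G_n)-c\,d_n/\lambda_n.\tag{3.5}$$

Consequently, $\sum_n\|F_ix_{n+1}-F_ix_n\|^2/\lambda_n<\infty$ for each $i$.

Fix $\tau>0$, and let $n'$ be the first index with $\sum_{n\le k<n'}\lambda_k\ge\tau$. This sum is at most $\tau+1$. By the Cauchy–Schwarz inequality, $\max_{n\le k\le n'}\|F_ix_k-F_ix_n\|\to0$. Therefore $\max_{n\le k\le n'}\|v_k-v_n\|\to0$, and

$$\|x_{n'}-x_n\|\ge\tau\|v_n\|-o(1).$$

The left side is bounded independently of $\tau$, so $v_n\to0$. If $x_{n_k}\rightharpoonup z$, pass to a subsequence with $p_{n_k}\to p$. Then $F_px_{n_k}\to0$, and Lemma 2.3 gives $F_pz=0$.

(b) Let $q<1$ be a common Lipschitz constant. Then

$$\|x_{n+1}\|\le(1-\lambda_n)\|x_n\|+\lambda_n\big(q\|x_n\|+\max_i\|T_i0\|\big),$$

so the sequence is bounded. The unique zero $z(p)$ of $F_p$ is continuous in $p\in\Sigma$. By (a), $\|x_n-z(p_n)\|\le\|v_n\|/(1-q)\to0$. Both assertions follow.

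(c) Since $p_{n+1}-p_n\to0$, the cluster points of $\{p_n\}$ form a segment $P$. It suffices to show that $P$ is a single point.

Let $V_\infty=\lim V(G_n)$ and $e_n=V(G_n)-V_\infty\ge0$. For $p\in P$, the point $z(p)$ is a cluster point of $\{x_n\}$. Hence $w(G(z(p)))=p$ and $V(G(z(p)))=V_\infty$.

If $p_n\in P$, then Lemma 3.2 with $G=G(z(p_n))$ and $G'=G_n$ gives $e_n\le c'\|v_n\|^2$. Also $d_n\ge(1-q)\lambda_n^2\|v_n\|^2$. By (3.5), there is a constant $C$ such that

$$\|x_{n+1}-x_n\|\le C\big(\sqrt{e_n}-\sqrt{e_{n+1}}\big)\qquad\text{whenever }p_n\in P .$$

Suppose that $P$ is not a point. Take $n$ large, with $p_n$ close to the midpoint of $P$. As long as the weights stay in $P$, the subsequent iterates stay within $C\sqrt{e_n}$ of $x_n$. By uniform continuity of $x\mapsto w(G(x))$ on bounded sets, the weights never leave the middle half of $P$. This is impossible, because the endpoints of $P$ are cluster points. $\square$

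### 3.1 Deduced results

Integrable rules are variational. Define

$$\varphi(s,p)=\sup\{V(G'):G'\in\mathcal G,\ \langle G'p,p\rangle\le s\}.$$

Then $\varphi(\langle Gp,p\rangle,p)\ge V(G)$, and Lemma 3.2 gives equality at $p=w(G)$. Thus the chosen weights minimize $p\mapsto\varphi(\|F_px\|^2,p)$.

**Corollary 3.4** *Theorem 3.3 applies to the following rules:*

(i) *for any $M$ and $\epsilon>0$, the minimizer of $\|F_px\|^2+\epsilon\sum_ip_i\log p_i$ over $\Sigma$;*

(ii) *for $M=2$ and $a_1,a_2>0$, the weights proportional to $(a_i+\|F_ix\|^2)^{-1/2}$.*

*Proof* In (i), the minimizer is positive, and it is smooth by the implicit function theorem. The minimal value has gradient $ww^{\mathsf T}$. In (ii), the function

$$V=2\sqrt{(a_1+G_{11})(a_2+G_{22})}+2G_{12}$$

satisfies (3.1). $\square$

## 4 Parallel algorithm with nonintegrable weights

We now construct two kinds of divergent examples, and then show that they account for every failure of (2.1). For a weight rule $w$ and $\alpha\in\mathbb R^M$, put

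$$p(\alpha)=w(\alpha\alpha^{\mathsf T}),\qquad Q_\alpha=Dp(\alpha),\qquad\omega(\alpha)=\langle p(\alpha),\alpha\rangle .$$

**Lemma 4.1** *Suppose that $\omega(\alpha)>0$ and that the form $\langle Q_\alpha\gamma,\gamma'\rangle$ is not symmetric on $p(\alpha)^\perp$. Then $w$ is unstable in $\mathbb R^2$.*

*Proof* We omit $\alpha$ from $p,Q,\omega$. Choose a $2\times M$ matrix $C$ with $Cp=0$ such that $S=CQC^{\mathsf T}$ is not symmetric. After exchanging its rows if necessary, we have $m:=\frac14\operatorname{tr}(SJ)>0$. Let $c_i$ be the columns of $C$. For small $\epsilon>0$, define

$$E_i\xi=-\alpha_iJ\xi+\epsilon c_i+\epsilon^2m\Big(1+2\chi\Big(\frac{\|\xi\|-1}{\epsilon}\Big)\Big)\xi .$$

These maps are strongly monotone and Lipschitz.

Write $\xi=(1+\epsilon r)e$, where $e=(\cos\phi,\sin\phi)$ and $|r|\le2$. Up to $O(\epsilon^2)$, the Gram matrix of the $E_i\xi$ is $\alpha'\alpha'^{\mathsf T}$, where $\alpha'=\alpha+\epsilon(r\alpha-C^{\mathsf T}Je)$. The weights are therefore

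$$p+\epsilon Q(r\alpha-C^{\mathsf T}Je)+O(\epsilon^2).$$

Hence the angular velocity is $\omega+O(\epsilon)$, and the radial velocity is $\epsilon^2f(r,\phi)+O(\epsilon^3)$, where

$$f(r,\phi)=\langle e,SJe\rangle-r\langle e,CQ\alpha\rangle-m-2m\chi(r).$$

The mean of $\langle e,SJe\rangle$ over the circle is $2m$. Thus the mean of $f(\pm1,\cdot)$ is $\mp m$. Choose smooth periodic functions $k_\pm$ with $\omega k_\pm'=f(\pm1,\cdot)\pm m$, and put

$$N_\pm=\|\xi\|-1\mp\epsilon-\epsilon^2k_\pm(\phi).$$

On $\{N_\pm=0\}$, we have $r=\pm1+O(\epsilon)$ and $\dot N_\pm=\mp m\epsilon^2+O(\epsilon^3)$. For small $\epsilon$, the annulus $\{N_+\le0\le N_-\}$ is a rotating trap. Lemma 2.5 completes the proof. $\square$

The second construction uses auxiliary coordinates to move the weights. We state it for general controls, since it also applies to discontinuous ones.

**Definition 4.2** A control $W$ is *steerable with $j$ coordinates* if there are

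- a vector $\alpha\in\mathbb R^M$, an index $\iota$, a number $\beta\in[0,1]$ and vectors $\theta_0,\theta_1\in\mathbb R^j$;
- Lipschitz maps $h_i:[0,1]\times\mathbb R^j\to\mathbb R^j$ that are strongly monotone in the second variable, uniformly in the first;
- a $C^1$ curve $s^*:[0,1]\to\mathbb R^j$ and a radius $\varrho>0$,

with the following properties. For $c\in[0,1]$ and $\|s-s^*(c)\|\le\varrho$, put

$$G=\alpha\alpha^{\mathsf T}+\big(\langle h_i(c,s),h_k(c,s)\rangle\big)_{i,k}.$$

The graph of $W$ is closed over a neighborhood of these matrices. For every $p\in W(G)$, the vector $h_p=\sum_ip_ih_i(c,s)$ satisfies:

(S1) $\langle p,\alpha\rangle>0$;

(S2) $\langle s-s^*(c),h_p\rangle>0$ if $\|s-s^*(c)\|=\varrho$;

(S3) $p_\iota-\langle\theta_0,h_p\rangle<\beta$ if $c=0$, and $p_\iota-\langle\theta_1,h_p\rangle>\beta$ if $c=1$.

**Lemma 4.3** *A control that is steerable with $j$ coordinates is unstable in $\mathbb R^{2+j}$.*

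*Proof* By compactness, there is $\delta\in(0,1)$ such that (S1)–(S3) hold with margin $\delta$, even when $\alpha\alpha^{\mathsf T}$ is replaced by any matrix of $\mathcal G$ within distance $\delta$ of it. We choose a small $\rho>0$, then a small $\epsilon>0$, and then a large $b\ge1/\epsilon$.

Put $c(\xi)=\chi(\xi_1/\epsilon)$ and $\theta(c)=(1-c)\theta_0+c\theta_1$. Let $\delta_{i\iota}$ be the Kronecker symbol, and define

$$g_i(\xi)=-\alpha_iJ\xi+\epsilon^2\xi+2\epsilon\chi\Big(\frac{\|\xi\|-1}{\rho}\Big)\xi-\epsilon(\delta_{i\iota}-\beta)(1,0),$$

$$E_i(\xi,t)=\big(g_i(\xi),\,h_i(c(\xi),bt)\big).$$

The maps $E_i$ are Lipschitz. For two points with difference $(\Delta\xi,\Delta t)$, the monotonicity product is at least

$$\epsilon^2\|\Delta\xi\|^2+\zeta b\|\Delta t\|^2-\ell\|\Delta\xi\|\|\Delta t\|,$$

where $\zeta>0$ and $\ell$ do not depend on $b$. Hence the $E_i$ are strongly monotone for large $b$.

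Put $\kappa=\delta/\max\{1,\|\alpha\|\}$ and

$$N=\|\xi\|^2-\kappa\epsilon\,\xi_1\xi_2+2\epsilon\,\xi_1\langle\theta(c(\xi)),t\rangle .$$

Let $U$ be defined by

$$\|\xi\|^2\le(1+\rho)^2,\qquad N\ge(1-2\rho)^2,\qquad\|bt-s^*(c(\xi))\|^2\le\varrho^2 .$$

This set is compact and has nonempty interior. On $U$, we have $t=O(1/b)$ and $1-3\rho\le\|\xi\|\le1+\rho$. Thus the Gram matrix of the $g_i$ is within $\delta$ of $\alpha\alpha^{\mathsf T}$. With $\omega=\langle p,\alpha\rangle\ge\delta$, the velocities are

$$\dot\xi=\omega J\xi-\epsilon^2\xi-2\epsilon\chi\Big(\frac{\|\xi\|-1}{\rho}\Big)\xi+\epsilon(p_\iota-\beta)(1,0),\qquad\dot t=-h_p .$$

In particular, $\langle J\xi,\dot\xi\rangle>0$. It remains to check the three parts of the boundary.

If $\|\xi\|=1+\rho$, then the radial velocity is at most $-2\epsilon+\epsilon<0$.

If $\|bt-s^*\|=\varrho$, then (S2) shows that the derivative of $\frac12\|bt-s^*\|^2$ is at most $-b\delta+O(1/\epsilon)$. This is negative for large $b$.

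If $N=(1-2\rho)^2$, then $\|\xi\|\le1-\rho$, so the term containing $\chi$ in $\dot\xi$ vanishes. The gradient of $\xi_1\theta(c(\xi))$ is bounded uniformly in $\epsilon$, and $t=O(\epsilon)$. Therefore

$$\dot N=2\epsilon\,\xi_1\big(p_\iota-\beta-\langle\theta(c),h_p\rangle\big)+\kappa\epsilon\omega(\xi_2^2-\xi_1^2)+O(\epsilon^2).$$

By (S3), the first term is at least $2\epsilon\delta|\xi_1|$ when $|\xi_1|\ge\epsilon$. Otherwise it is $O(\epsilon^2)$. Since $\kappa\omega\le\delta$ and $|\xi_1|\le1$, we obtain

$$\dot N\ge\epsilon\kappa\delta\|\xi\|^2-O(\epsilon^2)>0 .$$

Hence $U$ is a rotating trap, and Lemma 2.5 applies. $\square$

For $X\in\mathbb R^{(M-1)\times M}$, put

$$p(\alpha,X)=w(\alpha\alpha^{\mathsf T}+X^{\mathsf T}X),\qquad\mathcal M=\{(\alpha,X):\omega(\alpha)>0,\ Xp(\alpha)=0\}.$$

We call a point of the manifold $\mathcal M$ *good* if $p(\alpha,X)=p(\alpha)$ holds in a neighborhood of it in $\mathcal M$.

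**Lemma 4.4** *Let $(\alpha,X)$ be good, with $\operatorname{rank}X=M-1$. Put $G=\alpha\alpha^{\mathsf T}+X^{\mathsf T}X$, and omit $\alpha$ from $p,Q,\omega$. Then $R=\omega I-X^{\mathsf T}XQ$ is invertible on $p^\perp$, and*

$$Dw_G(Z)=QR^{-1}(Zp),\qquad Z\in\mathcal S_p.\tag{4.1}$$

*Proof* Let $\gamma\in p^\perp$, and choose $\dot X$ with $\dot Xp=-XQ\gamma$. Then $(\gamma,\dot X)$ is tangent to $\mathcal M$. The corresponding variation

$$\dot G=\alpha\gamma^{\mathsf T}+\gamma\alpha^{\mathsf T}+X^{\mathsf T}\dot X+\dot X^{\mathsf T}X$$

satisfies $Dw_G(\dot G)=Q\gamma$ and $\dot Gp=R\gamma$.

Every symmetric $Z$ with $Zp=0$ can be written as $X^{\mathsf T}Z_0X$ with $Z_0$ symmetric. It arises from $\gamma=0$ and $\dot X=Z_0X/2$. Hence $Dw_G(Z)=0$ for such $Z$.

If $R\gamma=0$, then $\dot Gp=0$. This gives $Q\gamma=0$, and so $\omega\gamma=0$. Thus $R$ is invertible on $p^\perp$. Finally, for $Z\in\mathcal S_p$ take $\gamma=R^{-1}(Zp)$. Then $(Z-\dot G)p=0$, which proves (4.1). $\square$

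**Lemma 4.5** *If $w$ is not unstable in any $\mathbb R^d$ with $d\le M+1$, then $p(\alpha,X)=p(\alpha)$ on $\mathcal M$.*

*Proof* Put $\Psi(\alpha,X)=Xp(\alpha,X)$. Let $\Lambda(\alpha,X)$ be the derivative at $s=0$ of the map $s\mapsto\Psi(\alpha,X+s\mathbf 1^{\mathsf T})$ on $\mathbb R^{M-1}$.

*Step 1.* Let $(\alpha_0,X_0)\in\mathcal M$ satisfy $p(\alpha_0,X_0)=p(\alpha_0)$, and suppose that $\Lambda(\alpha_0,X_0)$ is positive definite. Suppose also that either $X_0=0$ or $(\alpha_0,X_0)$ is a limit of good points. We show that this point is good.

By the implicit function theorem, on a small product of balls there is a locally unique $C^1$ function $s(\alpha,X)$ with

$$\Psi\big(\alpha,X+s(\alpha,X)\mathbf 1^{\mathsf T}\big)=0 .$$

We claim that $\hat p(\alpha,X)=p(\alpha,X+s(\alpha,X)\mathbf 1^{\mathsf T})$ does not depend on $X$. Otherwise, for some $\alpha$, a coordinate $\hat p_\iota$ takes different values at the endpoints of a segment $X(c)$, $c\in[0,1]$. Orient the segment so that the smaller value occurs at $c=0$. Let $X_i(c)$ be the columns of $X(c)$, and put

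$$h_i(c,s)=X_i(c)+s,\qquad s^*(c)=s(\alpha,X(c)),\qquad\theta_0=\theta_1=0 .$$

Choose $\beta$ between the two values and $\varrho$ small. Then (S1) and (S3) hold by continuity. Condition (S2) holds because the derivative of $s\mapsto h_p$ is close to $\Lambda(\alpha_0,X_0)$. Lemma 4.3 contradicts our hypothesis, and the claim follows.

If $X_0=0$, then $\hat p(\alpha,0)=p(\alpha)$. In the other case, the product of balls contains a good point. For every $\alpha$ in an open set, it then contains a point $(\alpha,X)\in\mathcal M$ with $p(\alpha,X)=p(\alpha)$. Below we apply this only when the good point has first coordinate $\alpha_0$, so we assume this from now on. In both cases, $\hat p(\alpha,X)=p(\alpha)$ for all $\alpha$ near $\alpha_0$.

For $(\alpha,X)\in\mathcal M$ near $(\alpha_0,X_0)$, we now have

$$0=\big(X+s(\alpha,X)\mathbf 1^{\mathsf T}\big)p(\alpha)=s(\alpha,X).$$

Hence $p(\alpha,X)=p(\alpha)$. We have proved that $(\alpha_0,X_0)$ is good if $X_0=0$ or if it is a limit of good points $(\alpha_0,X)$.

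*Step 2.* Fix $(\alpha,X)\in\mathcal M$ with $\operatorname{rank}X=M-1$. Since $\Lambda(\alpha,0)=I$, the point $(\alpha,0)$ is good. Suppose that $(\alpha,tX)$ is good for $0\le t<t_0$.

By Lemma 4.1, the matrix $S=XQX^{\mathsf T}/\omega$ is symmetric. For $0<t<t_0$, apply (4.1) at $(\alpha,tX)$ to $Z=t(X^{\mathsf T}s\mathbf 1^{\mathsf T}+\mathbf 1s^{\mathsf T}X)$, for which $Zp=tX^{\mathsf T}s$. We obtain

$$\Lambda(\alpha,tX)=I+t^2XQR_t^{-1}X^{\mathsf T},\qquad R_t=\omega I-t^2X^{\mathsf T}XQ .$$

Since $R_tX^{\mathsf T}=\omega X^{\mathsf T}(I-t^2S)$, it follows that

$$\Lambda(\alpha,tX)(I-t^2S)=I .$$

By continuity, this identity holds on $[0,t_0]$. The symmetric matrices $I-t^2S$ are therefore invertible on that interval, and hence positive definite. So $\Lambda(\alpha,t_0X)$ is positive definite. Also $p(\alpha,t_0X)=p(\alpha)$ by continuity.

Step 1 shows that $(\alpha,t_0X)$ is good. Since the set of good points is open, $(\alpha,tX)$ is good for all $t\ge0$. The points of full rank are dense in $\mathcal M$, which completes the proof. $\square$

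We can now prove the classification.

**Theorem 4.6** *Let $M\ge2$, and let $w$ be a weight rule in the sense of Definition 2.1. The following statements are equivalent.*

(i) *The rule $w$ is integrable.*

(ii) *There is a potential $V$ satisfying (3.1).*

(iii) *For all firmly nonexpansive mappings of a real Hilbert space, every bounded sequence (1.2) satisfies $v_n\to0$.*

(iv) *For all firmly nonexpansive contractions of a real Hilbert space, every sequence (1.2) satisfies $v_n\to0$.*

*If these statements fail, then $w$ is unstable in $\mathbb R^d$ for some $d\le M+1$.*

*Proof* Lemma 3.1 gives (i)$\Leftrightarrow$(ii), and Theorem 3.3 gives (i)$\Rightarrow$(iii). Sequences generated by contractions are bounded for any weights, so (iii)$\Rightarrow$(iv). Statement (iv) excludes instability. It remains to prove (i) when $w$ is not unstable in dimension at most $M+1$.

Let $G$ be positive definite. For $q\in\Sigma$, put $\alpha_q=Gq/\langle Gq,q\rangle^{1/2}$. By Brouwer's theorem, the map $q\mapsto p(\alpha_q)$ has a fixed point $p$. Put $\alpha=\alpha_p$. Then $p=p(\alpha)$ and $\omega(\alpha)=\langle Gp,p\rangle^{1/2}>0$.

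By the Cauchy–Schwarz inequality, $G-\alpha\alpha^{\mathsf T}$ is positive semidefinite with kernel $\mathbb Rp$. Thus $G=\alpha\alpha^{\mathsf T}+X^{\mathsf T}X$, where $(\alpha,X)\in\mathcal M$ and $X$ has full rank. By Lemma 4.5, this point is good and $w(G)=p$.

For $Z,Z'\in\mathcal S_p$, put $\gamma=R^{-1}(Zp)$ and $\gamma'=R^{-1}(Z'p)$. By (4.1),

$$\langle Dw_G(Z),Z'p\rangle=\langle Q\gamma,R\gamma'\rangle=\omega\langle Q\gamma,\gamma'\rangle-\langle XQ\gamma,XQ\gamma'\rangle .$$

This expression is symmetric by Lemma 4.1. Hence (2.1) holds at every positive definite $G$, and by continuity on $\mathcal G$. $\square$

### 4.1 Deduced results

Many rules use only the norms of the residuals. For these, the cases $M=2$ and $M\ge3$ are different.

**Corollary 4.7** *Let $w(G)=u(G_{11},\dots,G_{MM})$ be a weight rule.*

(a) *If $M\ge3$, then $w$ is integrable if and only if it is constant.*

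(b) *If $M=2$, then $w$ is integrable if and only if $k=(u_1/u_2)^2$ solves the inviscid Burgers equation*

$$\partial_1k+k\,\partial_2k=0 .$$

*In the integrable cases, (1.2) converges strongly for all firmly nonexpansive contractions. In all other cases, $w$ is unstable in dimension at most $M+1$.*

*Proof* Let $e_i$ be the coordinate vectors, and put $Z_{ij}=(e_i/p_i-e_j/p_j)(e_i/p_i-e_j/p_j)^{\mathsf T}$. Then $Z_{ij}p=0$. If $w$ is integrable, (3.2) gives

$$p_i^{-2}\partial_iu+p_j^{-2}\partial_ju=0,\qquad i\ne j .$$

For $M\ge3$, these equations force all derivatives to vanish. For $M=2$, they are the stated equation.

Conversely, if $M=2$ and the equation holds, then $Dw(Z_{12})=0$. The alternating form $\Omega$ of Lemma 3.1 then has the nonzero null vector $Z_{12}$ in the two-dimensional space $\mathcal S_p$. So it vanishes on that space.

The remaining assertions follow from Theorems 3.3 and 4.6. For constant weights, the iteration is a relaxation of a single contraction. $\square$

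For example, weights proportional to $\exp(a\|F_ix\|^2)$ are unstable for every $a\ne0$ and every $M\ge2$. The rule in Corollary 3.4(ii) converges for two contractions, but its analogue for three is unstable.

For $M\ge3$, smoothness can be dropped. This covers, in particular, weights proportional to a nonzero power of the residual norms.

**Corollary 4.8** *Let $M\ge3$. Suppose that, when all residuals are nonzero, a control chooses the weights $u(\|F_1x\|,\dots,\|F_Mx\|)$. If $u:(0,\infty)^M\to\Sigma$ is continuous, nonconstant and has positive coordinates, then the control is unstable in $\mathbb R^4$.*

*Proof* Choose $r^0$ at which some coordinate $u_\iota$ is not locally constant. Take $\tau>0$ so small that $\rho_i^0=\tau/u_i(r^0)<r_i^0$ for all $i$. Put

$$\alpha_i=\sqrt{(r_i^0)^2-(\rho_i^0)^2},\qquad q(\rho)=u\Big(\big(\sqrt{\alpha_i^2+\rho_i^2}\big)_i\Big).$$

Let $a_1,\dots,a_M\in\mathbb R^2$ be unit vectors forming a regular polygon. The map $\nu(y)=y/\max\{\|y\|,\frac12\}$ is bounded, monotone and Lipschitz. If $\|s\|=\frac12$, then $\langle\nu(a_i+s),s\rangle\ge\langle a_i,s\rangle$, with strict inequality unless $s$ is parallel to $a_i$. Since $M\ge3$, we get $\sum_i\langle\nu(a_i+s),s\rangle>0$.

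We have $q_i(\rho^0)\rho_i^0=\tau$ for all $i$. Hence there is an open ball $B\subset(0,\infty)^M$ about $\rho^0$ such that

$$\sum_iq_i(\rho')\rho_i\langle\nu(a_i+s),s\rangle>0,\qquad\rho,\rho'\in B,\quad\|s\|=\tfrac12 .$$

Choose a segment $\rho(c)$ in $B$ and a number $\beta$ with $q_\iota(\rho(0))<\beta<q_\iota(\rho(1))$. Put $h_i(c,s)=\rho_i(c)\nu(a_i+s)+\zeta s$. For $\|s\|\le\frac12$, the norm of $h_i$ differs from $\rho_i(c)$ by at most $\zeta$. For small $\zeta>0$, Definition 4.2 holds with $s^*=0$, $\varrho=\frac12$ and $\theta_0=\theta_1=0$. Apply Lemma 4.3. $\square$

## 5 Applications

### 5.1 Zeros of monotone operators

The maximal-residual control is

$$W_{\max}(G)=\{p\in\Sigma:\ p_i=0\text{ unless }G_{ii}=\max_kG_{kk}\}.$$

It includes every way of breaking ties. When $B_i=0$ and $S_j=I$, the parallel algorithm of [3] is (1.2) with this control and $F_i=A_i$; see [3, Corollary 3.10].

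**Theorem 5.1** *For every $M\ge2$, the control $W_{\max}$ is unstable in $\mathbb R^3$.*

*Proof* The graph of $W_{\max}$ is closed. Take $\alpha=(1,\sqrt2,\dots,\sqrt2)$ and $a=1+c$. Put

$$h_1=s+a,\qquad h_i=s-a\quad(i\ge2),\qquad s^*=\frac1{4a},\qquad\varrho=\frac1{20}.$$

Condition (S1) is clear. For $i\ge2$, we have $G_{11}-G_{ii}=4as-1$. At $s=s^*+\varrho$, this gives $h_p=s+a>0$. At $s=s^*-\varrho$, it gives $h_p=s-a<0$. Thus (S2) holds.

Finally, $h_p=s+(2p_1-1)a$, so

$$p_1-\frac{h_p}{2a}=\frac12-\frac s{2a}.$$

This is at most $0.4$ for $c=0$, and greater than $0.45$ for $c=1$. Hence (S3) holds with $\iota=1$, $\theta_0=\frac12$, $\theta_1=\frac14$ and $\beta=0.43$. Apply Lemma 4.3. $\square$

### 5.2 Multiple set split convex feasibility problems

For closed convex sets $D_1,\dots,D_N\subset H_2$ and no constraints in $H_1$, the algorithm of [3] reads

$$\begin{cases}y_{j,n}=x_n+\lambda_nL^*(P_{D_j}-I)Lx_n,\quad j=1,\dots,N,\\ \text{choose }j_n\text{ maximizing }\|y_{j,n}-x_n\|,\\ x_{n+1}=y_{j_n,n}.\end{cases}\tag{5.1}$$

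Without consistency, it can imitate arbitrary dynamics even when the sets are affine.

**Theorem 5.2** *Let $f:\mathbb R^k\to\mathbb R^k$ be continuous, and let $\epsilon>0$. Put $H_1=\mathbb R^{k+1}$, $H_2=H_1\times H_1$ and $Lx=(x,0)$. There is $N$ such that, for every sufficiently large $K$, there are affine subspaces $D_1,\dots,D_N\subset H_2$ with the following property. If $x_n=K(u_n,t_n)$ is generated by (5.1) with $\lambda_n\in(0,1]$ and $|t_1|\le1$, then*

$$u_{n+1}=u_n+\frac{\lambda_n}K\big(f(u_n)+e_n\big),\qquad\|e_n\|\le\epsilon,$$

*as long as $u_1,\dots,u_n$ lie in the closed unit ball.*

*Proof* Choose $\rho\in(0,1)$ such that $\|f(u)-f(m)\|\le\epsilon/2$ whenever $u,m$ lie in the unit ball and $\|u-m\|\le2\rho$. Take a finite $\rho$-net of that ball, and put $h=2+2\max_{\|u\|\le1}\|f(u)\|$. For each net point $m$ and each sign, define

$$b=\big(-f(m),\pm\sqrt{h^2-\|f(m)\|^2}\big),\qquad\nu=(m,\pm1),\qquad Q=\frac{\nu\nu^{\mathsf T}}{\langle\nu,b\rangle}+I-\frac{bb^{\mathsf T}}{h^2}.$$

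Then $\|b\|=h$ and $\langle\nu,b\rangle>0$. The matrix $Q$ is positive definite and satisfies $Qb=\nu$.

For small $\eta>0$, put $E_{m,\pm}(y)=b+\eta Q(y-(m/2,0))$. If $y=(u,t)$ with $\|u\|\le1$ and $|t|\le1$, then

$$\|E_{m,\pm}(y)\|^2=h^2+\eta\big(\|u\|^2-\|u-m\|^2\pm2t\big)+O(\eta^2).$$

For small $\eta$, every maximizing pair $(m,\pm)$ therefore satisfies $\|u-m\|\le2\rho$. Its sign is the sign of $t$ whenever $|t|\ge\frac12$.

Thus the first component of $-E_{m,\pm}(y)$ is within $\epsilon$ of $f(u)$. Its last component points toward zero when $|t|\ge\frac12$. Steps of size at most $1/K$ consequently preserve $|t|\le1$ when $K$ is large.

It remains to realize these maps by projections. For large $K$, we have $E_{m,\pm}(x/K)=\hat Q(x-\hat x)$ for some $\hat x\in H_1$, where $0\prec\hat Q=\eta Q/K\preceq I$. Put

$$B=\big[\hat Q^{1/2},\ (I-\hat Q)^{1/2}\big],\qquad D_{m,\pm}=L\hat x+\ker B .$$

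Since $BB^*=I$, we obtain

$$L^*(I-P_{D_{m,\pm}})Lx=L^*B^*BL(x-\hat x)=E_{m,\pm}(x/K).\qquad\square$$

**Corollary 5.3** *There is an inconsistent split feasibility problem with $H_1=\mathbb R^3$ and finitely many affine subspaces for which (5.1) diverges from a nonempty open set of starting points, for every nonsummable sequence $\{\lambda_n\}\subset(0,1]$.*

*Proof* Take $f(u)=Ju+(\frac12-\|u\|^2)u$ on $\mathbb R^2$ and $\epsilon=1/100$. The annulus $\frac14\le\|u\|^2\le\frac34$ is a rotating trap for the velocities within $\epsilon$ of $f(u)$. Apply Theorem 5.2 and Lemma 2.4 with $K$ large. The problem is inconsistent, since otherwise (5.1) would converge for $\lambda_n=\frac14$ by [3]. $\square$

If $j_n$ maximizes $\operatorname{dist}(Lx_n,D_j)$ instead, the update is a subgradient step for the convex function $\frac12\max_j\operatorname{dist}(Lx,D_j)^2$. The behavior in Theorem 5.2 comes from comparing the residuals after $L^*$ has been applied.

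## 6 Conclusions

We have classified the positive $C^2$ weight rules that depend on the Gram matrix of the current residuals. The integrable rules make the combined residual vanish along bounded orbits. Every other rule in this class diverges on some family of contractions, whatever nonsummable step sizes in $(0,1]$ are used. For three or more operators, no nonconstant rule in this class that uses only residual norms is reliable without consistency. The maximal-residual rule also fails, even for affine split problems.

For $M\ge3$ and nonconstant integrable weights, we have not proved convergence of the whole sequence. Rules with memory are not covered, and nonsmooth rules are treated only in Corollary 4.8 and Sect. 5. These cases are left for future work.
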